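# The Speedup Curves of Concurrent PAC RL over Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $K$ agents acts in lockstep in identical copies of an unknown episodic environment, shares every observation, and needs $T_K$ rounds to find a near-optimal policy. We determine which curves $K\mapsto T_K$ can arise, over any finite range of team sizes, when the environment lies in a known class of $N$ models and computation is unrestricted. Up to a small change in the confidence level, every curve obeys three inequalities with one parameter $\Lambda$, which is $\ln N$ up to logarithmic factors. Conversely, for any fixed $\gamma>0$, every function obeying these inequalities is the curve of some class, within a factor $1+\gamma$ and rounding. That class consists of horizon-three MDPs with large action sets, and has $\ln N=\tilde O(\Lambda)$. In particular, one extra agent can halve the learning time of a team of up to about $\ln N$ agents, but not of a larger team. Plateaus and superlinear jumps can also alternate any number of times.

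---

A decision maker who serves many customers, patients or students at once can use what happens with one of them to help the others. Anyone deploying such a system needs to know how the learning time depends on the number of simultaneous tasks.

Following the empirical work of Silver et al. (2013), Guo and Brunskill (2015) gave the first formal answer. For $K$ copies of a tabular MDP they proved a bound that improves linearly in $K$ until redundant exploration takes over. They regarded linear speedup as the best possible outcome, and proposed extending the analysis to other base algorithms and to large MDPs. Bounds of a similar shape are now known for tabular Q-learning (Bai et al. 2019; Zhang, Zhou, and Ji 2020), linear contextual bandits (Chan et al. 2021) and linear MDPs (Cisneros-Velarde et al. 2022). Barnea, Levy and Mansour (2026) study how many phases a very large team needs in tabular MDPs.

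Each of these results treats one family of models. For general classes, the decision-estimation coefficient determines the sample complexity of a single agent up to roughly a factor $\ln N$ (Foster et al. 2021; Foster, Golowich, and Han 2023; Chen et al. 2024). In that theory each episode ends before the next begins. It does not cover the protocol of Guo and Brunskill, where agents react to one another at every step.

We study this protocol for arbitrary finite classes of episodic environments, and describe the whole dependence on $K$. Informally, with $\Lambda\approx\ln N$, there are three laws.

1. More agents never hurt.
2. Shrinking a team from $J$ to $K$ agents multiplies the time by at most $1+\Lambda(J-K)/K$.
3. If some team learns from $n$ episodes in total, then $K$ agents need at most $\Lambda\max\{1,n/K\}$ rounds.

Theorem 1 proves these laws, allowing a small increase in the failure probability. Theorem 2 shows that there are no others: any curve that respects them occurs, to within a factor arbitrarily close to one and rounding. In both theorems the logarithmic losses affect only the relation between $\Lambda$ and $\ln N$. We know of no published description of the possible curves. Our results concern samples rather than computation, and the classes in Theorem 2 are built for the purpose and have exponentially many actions.

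Several ingredients come from elsewhere. Running a learner against a reference model is the device behind decision-estimation lower bounds. We use square-root likelihood weights (Zhang 2006) and mixtures of past posteriors (Bousquet and Warmuth 2002). Interleaving is known to add power in cryptography (Dwork, Naor, and Sahai 1998), as is seeing a pool of examples before acting in interactive learning (Sabato and Hess 2016). Our construction draws on relay attacks, on proofs of sequential work (Mahmoody, Moran, and Vadhan 2013), and on the sampling argument of Newman (1991).

## Background

An *environment* $M$ has countable action and observation sets and a horizon $H$. At each step of an episode an agent chooses an action and receives an observation, which includes its reward. The observation is drawn from a distribution that $M$ assigns to the action and the episode so far. MDPs and partially observable MDPs are special cases. A policy is $\epsilon$-optimal if its expected total reward is within $\epsilon$ of the best possible. The true environment $M^*$ belongs to a known class $\mathcal M$ of size $N\ge2$.

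In a *round*, each of $K$ agents plays one episode in its own independent copy of $M^*$. The $K$ actions of a step are chosen simultaneously, and may depend on everything any agent observed at earlier steps. After its last round the learner outputs a policy. Let $T_K(\epsilon,\delta)$ be the least number of rounds in which some $K$-agent learner outputs an $\epsilon$-optimal policy with probability at least $1-\delta$, for every $M^*\in\mathcal M$. It is nonincreasing in $K$, since agents can be ignored.

We consider team sizes in $[K_{\max}]=\{1,\dots,K_{\max}\}$ and write $x_+=\max\{x,0\}$. In informal statements the accuracy parameters are fixed, and $\tilde O$ hides factors polylogarithmic in $K_{\max}$, $H$ and $T_1$.

**Definition.** Let $\Lambda\ge1$. A function $f:[K_{\max}]\to[1,\infty)$ is *$\Lambda$-admissible* if it is nonincreasing and

$$f(K)\le\Big(1+\Lambda\frac{J-K}{K}\Big)f(J)\quad\text{for all }K<J,\tag{1}$$

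$$f(K)\le\Lambda\max\Big\{1,\frac{Jf(J)}{K}\Big\}\quad\text{for all }J,K.\tag{2}$$

The ideal curve $\max\{1,n/K\}$ is 1-admissible, so $\Lambda$ measures the permitted departure from linear speedup.

## Limits on Concurrent Speedup

We compare teams by letting one imitate another. Fix a $J$-agent learner $\mathcal A$ that runs for $T$ rounds. It plays $n=JT$ episodes and receives $m=nH$ observations, which we order by round, then step, then agent. Its *transcript* consists of its random seed and these observations, and determines its actions and output. Let $P_M$ be the law of the transcript in environment $M$. Our two algorithms each output a transcript whose law is close to $P_{M^*}$ in total variation (TV).

The first algorithm, REHEARSE, needs no communication during an episode. It keeps weights $\mu$ on $\mathcal M$, initially uniform, and runs $R$ batches as follows.

1. Play $n$ independent real episodes. For each, draw $\hat M\sim\mu$ and a uniform $i\in[n]$. Run a fresh copy of $\mathcal A$ whose $i$th episode is the real one and whose other episodes are simulated in $\hat M$.
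2. Multiply $\mu(M)$ by the square root of the likelihood of the $n$ real episodes under $M$, and normalize.

At the end it picks a batch uniformly, draws $\hat M$ from the weights used to play that batch, and outputs a sample from $P_{\hat M}$.

**Lemma 1.** *The output of REHEARSE is within $125\sqrt{(\ln N)/R}$ of $P_{M^*}$ in TV.*

REHEARSE is wasteful when we are only a few agents short of $J$. The second algorithm, UNDERSTUDY, uses $K<J$ real agents together and invents the experience of the rest. It also starts from uniform weights $\mu$, and runs $R$ trials of $T$ rounds each.

1. Draw a uniform set $U$ of $J-K$ agents, and put $\nu_0=\mu$.
2. Run a fresh copy of $\mathcal A$, processing its observations in order. Agents outside $U$ are real. If observation $t$ belongs to an agent in $U$, draw it from the $\nu_{t-1}$-mixture of the models' predictions.
3. After every observation, real or invented, obtain $\nu_t$ from $\nu_{t-1}$ by Bayes' rule. If the observation had predicted probability zero, leave the weights unchanged.
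4. At the end of the trial, replace $\mu$ by $\frac12\mu+\frac1{2m}\sum_{t=1}^m\nu_t$.

It outputs the transcript of a uniformly chosen trial. Only a fraction $\alpha=(J-K)/J$ of the surprising observations fall to invented agents. A trial can therefore gain on the order of $1/\alpha$ nats before it goes wrong, and step 4 preserves that gain whatever happens afterwards.

**Lemma 2.** *For every $b\ge\max\{1,2\ln m\}$, the output of UNDERSTUDY is within*

$$12\sqrt{\alpha b}+\frac{4+2(\ln N)/R}{b}$$

*of $P_{M^*}$ in TV.*

All lemmas are proved in the appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any class of $N$ environments with $1\le T_1(\epsilon,\delta)<\infty$. Let $\eta\in(0,1)$ and*

$$\Lambda=C\eta^{-5}\,\ln N\cdot\ln\big(eK_{\max}H\,T_1(\epsilon,\delta)\big).$$

*Then some $\Lambda$-admissible function $f$ satisfies*

$$T_K(\epsilon,\delta+\eta)\le f(K)\le T_K(\epsilon,\delta)\qquad\text{for all }K\le K_{\max}.$$

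*Proof.* Write $T_J=T_J(\epsilon,\delta)$ and $T'_K=T_K(\epsilon,\delta+\eta)$. A learner with no rounds makes no use of its agents, so $T_J\ge1$ for all $J$. Let $\mathcal A$ attain $T_J$. Imitating its transcript to within $\eta$ raises the failure probability by at most $\eta$.

A batch of REHEARSE takes $K$ agents $\lceil JT_J/K\rceil$ rounds. With $R_0=\lceil125^2\eta^{-2}\ln N\rceil$, Lemma 1 gives

$$T'_K\le R_0\lceil JT_J/K\rceil\le\Lambda\max\{1,JT_J/K\}.\tag{3}$$

Next we show that

$$T'_K\le g_J(K):=\Big(1+\Lambda\frac{(J-K)_+}{K}\Big)T_J.\tag{4}$$

This is clear for $K\ge J$. For $K<J$, put $b=\eta^2/(1296\alpha)$.

- If $b\ge12\ln(em)/\eta$, then Lemma 2 gives error at most $\eta$ with $R=\lceil6\ln N/(\eta b)\rceil\le1+\Lambda\alpha$ trials. Since $\alpha\le(J-K)/K$, this gives (4).
- Otherwise $1/\alpha=O(\eta^{-3}\ln(em))$. The first inequality in (3) gives $T'_K\le2R_0\frac JKT_J=\frac{2R_0}{\alpha}\cdot\frac{J-K}{K}T_J$. Since $m\le K_{\max}HT_1$, this again gives (4).

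Now let $n_*=\min_{J\le K_{\max}}JT_J$ and $g_0(K)=\Lambda\max\{1,n_*/K\}$. Define $f=\min_{0\le J\le K_{\max}}g_J$. Then $f\ge1$, and (3) and (4) give $T'_K\le f(K)\le g_K(K)=T_K$.

Every $g_J$ is nonincreasing and satisfies (1). For $g_0$ this holds because $Kg_0(K)$ is nondecreasing. For the others it follows from

$$1+\Lambda(xy-1)\le\big(1+\Lambda(x-1)\big)\big(1+\Lambda(y-1)\big)\qquad(x,y\ge1).$$

Both properties pass to the minimum. Finally, $Kg_J(K)\ge n_*$ for all $J$ and $K$, so $Jf(J)\ge n_*$ for all $J$. Together with $f\le g_0$, this gives (2). □

The theorem assumes nothing about the number of states or actions, or about how hard exploration is. The horizon enters only through a logarithm.

## Concurrent RL with a Prescribed Speedup

We now build a class for a given admissible function. The basic component is a *puzzle* that delays $k$ agents for $F$ rounds, while being as easy for every other team as (1) and (2) allow.

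A puzzle has positive integer parameters $k,F,r$ and real parameters $\beta\in(0,1]$ and $G$. We require $r\ge4\ln(100kF)$ and $G\ge4r/\beta$, and put $W=kF$ and $B=1000W^4$. An instance is specified by a *table*. We first describe a random table with independent entries, one of which is a uniform *master key* $c_F\in[B]$.

An episode has three steps. At step 1 the agent submits a candidate solution and is told whether it is valid. In the same action it makes one probe and requests a ticket. The master key is always a valid solution.

**Probes when $F\le G$ (a ladder).** The table also contains uniform $c_1,\dots,c_{F-1}\in[B]$, and $c_0=1$. A probe $(j,c)$ with $0\le j<F$ returns $c_{j+1}$ if $c=c_j$, and nothing otherwise. Only the master key is valid.

**Probes when $F>G$ (a trail).** Put

$$D=F+\lceil\beta F\rceil,\qquad\rho=\frac r{\beta F}\le\frac14,\qquad q=\min\{1,G/k\}.$$

The table marks each nonempty string over $[B]$ of length at most $D$ as *blocked* with probability $\rho$. A probe is a string $v$ of length less than $D$. With probability $q$ it returns a fresh uniform $y\in[B]$ and says whether $vy$ is blocked. Otherwise it returns nothing. A string of length $D$ is *open* if none of its prefixes, including itself, is blocked. The valid solutions are the master key and the open strings.

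**Tickets.** For each pair $(d,x)\in[k]\times[B]$ the table holds a *record*. This consists of a uniform tag in $[B]$, a uniform password of $r\lceil k/d\rceil$ bits, and an independent uniform location in $[k+d]$ for each password bit.

- At step 1 the agent names $d\in[k]$. With probability $p_d=\min\{1,Gd/(kW)\}$ it receives a ticket $(d,x)$, with $x$ fresh and uniform, together with its tag.
- At step 2 the agent asks one question by naming any pair, a tag and a location. If the tag is correct for the pair, it sees the positions and values of the password bits stored at that location.
- At step 3 an agent holding a ticket guesses that ticket's password. If the guess is correct, it sees the master key.

The trail forces many rounds even though each probe reveals very little. A ticket offers a shortcut, but only if enough teammates are present to collect the password before the holder's episode ends. Since $k$ agents see little of the table in $F$ rounds, a small sample of tables is as hard for them as a random table.

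**Lemma 3.** *There is a set $\Theta$ of tables with $\ln|\Theta|=O(Gr^2/\beta)$ such that:*

*(a) For every $k$-agent learner there is a table in $\Theta$ on which, with probability at least $3/5$, no valid candidate is submitted in the first $F$ rounds.*

*Moreover, there are strategies that achieve the following on every table in $\Theta$.*

*(b) If $K>k$, then $K$ agents learn the master key within $t\ge1$ rounds, except with probability at most $\exp(-Gt(K-k)/(kF))$.*

*(c) If $F\le G$, one agent learns the master key in $F$ rounds.*

*(d) If $F>G$, any $K$ agents find an open string in $D+X$ rounds, where $X\ge0$ and $\mathbb EX\le8r/\beta+4kF/(GK)$.*

**Theorem 2.** *Let $f$ be $\Lambda$-admissible and let $\gamma\in(0,1/4]$. There is a class of $N$ finite MDPs, with horizon three and rewards in $\{0,1\}$, such that*

$$\ln N=O\big(\Lambda\gamma^{-6}\ln^5(2K_{\max}f(1))\big)$$

*and*

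$$f(K)\le T_K(\epsilon,\delta)\le\lceil(1+\gamma)f(K)\rceil$$

*for all $K\le K_{\max}$, $\epsilon\in[0,1/4]$ and $\delta\in[\gamma,1/4]$.*

*Proof.* Put $\beta=\gamma/6$ and $\phi_j=(1+\beta)^j$. Let $\ell$ be the number of integers $j\ge0$ with $\phi_j\le f(1)$. For each such $j$ we take a puzzle with

$$k_j=\max\{K:f(K)\ge\phi_j\},\qquad F_j=\lceil\phi_{j+1}\rceil\le3\phi_j.$$

All puzzles share the parameters $\beta$,

$$r=\lceil4\ln(300K_{\max}f(1))\rceil,\qquad G=\frac{44\Lambda r\ell}{\beta^2\gamma}.$$

A model consists of one table from each of the sets given by Lemma 3. An episode plays all the puzzles side by side, with one action component for each. The reward is 1 at step 1 if all candidates are valid, and is 0 otherwise. Taking the state to be the episode so far gives a finite MDP with optimal value 1. Since $\ell=O(r/\beta)$, we have $\ln N=O(\ell Gr^2/\beta)=O(\Lambda r^5/\gamma^6)$.

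*Lower bound.* Choose $j$ with $\phi_j\le f(K)<\phi_{j+1}$. Then $K\le k_j$ and $F_j\ge f(K)$. Suppose that $T_K(\epsilon,\delta)<F_j$. By running its output policy in the next round, the learner submits a valid candidate for puzzle $j$ within $F_j$ rounds, with probability at least $9/16$ in every model. Fixing and simulating the other puzzles contradicts Lemma 3(a).

*Upper bound.* Let $t=\lceil(1+\gamma)f(K)\rceil$. We show that each puzzle is solved within $t$ rounds, except with probability $\gamma/\ell$. A union bound then gives an optimal policy with probability at least $1-\gamma$.

Fix a puzzle, drop the index $j$, and put $u=\Lambda(K-k)_+/k$. Monotonicity and (1) give

$$\phi\le f(k)\le(1+u)f(K).$$

Suppose first that $u\ge\beta$, and use tickets. The exponent in Lemma 3(b) has magnitude

$$\frac{Gtu}{\Lambda F}\ge\frac{Gu}{3\Lambda(1+u)}\ge\frac{G\beta}{6\Lambda}.$$

The failure probability is therefore at most $6\Lambda/(G\beta)\le\gamma/\ell$.

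Now suppose that $u<\beta$, so that $F\le\lceil(1+\beta)^2f(K)\rceil\le t$. If $F\le G$, the ladder finishes in time. If $F>G$, then $f(k)\ge F/3>\Lambda$, so (2) gives $kf(k)\le\Lambda Kf(K)$. Hence

$$kF/K\le3\Lambda f(K),\qquad f(K)\ge F/4>G/4.$$

It follows that $D\le(1+\beta)^3f(K)+3\le(1+5\beta)f(K)$, and so $t-D\ge\beta f(K)$. Lemma 3(d) gives $\mathbb EX\le(32r/\beta+12\Lambda)f(K)/G$. By Markov's inequality, the trail is unfinished after $t$ rounds with probability at most $44\Lambda r/(\beta^2G)=\gamma/\ell$. □

These classes also have a prescribed number of mistakes, which is closer to the measure used by Guo and Brunskill. On some model, any $K$ agents play at least $Kf(K)$ episodes without reward, with probability at least $3/5$. The learner above, followed by its output policy, plays at most $K\lceil(1+\gamma)f(K)\rceil$ such episodes with probability at least $1-\gamma$.

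### Example Curves

**One more agent.** By (4), adding one agent to a team of $K$ divides the time by at most $1+\tilde O(\ln N)/K$, allowing for the change in confidence. To match this, take $n\ge1$, $K_{\max}=K+1$ and

$$f(J)=n(K+\Lambda)/J\quad(J\le K),\qquad f(K+1)=n.$$

This function is $\Lambda$-admissible, and $f(K)/f(K+1)=1+\Lambda/K$. Up to logarithmic factors, one extra agent can thus halve the time exactly when $K$ is at most about $\ln N$.

**Power laws.** Let $a\ge0$, $K_{\max}\ge2$ and $n\ge K_{\max}^{\max\{a,1\}}$. The function $nK^{-a}$ is admissible with $\Lambda=2K_{\max}^{|a-1|}$; for $a>1$, inequality (1) follows from the convexity of $x^a$. Conversely, apply (2) to the two ends of the range. Any admissible function within a constant factor of $nK^{-a}$ must have $\Lambda=\Omega(K_{\max}^{|a-1|})$. So a scaling law with exponent $a\ne1$, holding at two fixed confidence levels, can persist up to about $(\ln N)^{1/|a-1|}$ agents and no further.

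**Staircases.** Let $\Lambda\ge4$ be an integer and $n\ge K_{\max}=\Lambda^s$. Put

$$f(K)=\min_{0\le i\le s}\Big(1+\Lambda\frac{(\Lambda^i-K)_+}{K}\Big)\frac n{\Lambda^i}.$$

Monotonicity and (1) hold as in the proof of Theorem 1, and (2) holds because $n\le Kf(K)\le\Lambda n$. The function equals $n/\Lambda^i$ throughout $\Lambda^i\le K\le\Lambda^{i+1}/2$. Growing the team by a factor $\Lambda/2$ gains nothing, the next doubling gains a factor $\Lambda$, and this repeats $s$ times. An observed plateau therefore does not show that larger teams are useless.

**Arbitrary curves.** Let $t_1\ge\dots\ge t_{K_{\max}}\ge2$ be integers. Apply Theorem 2 with $f(K)=t_K-1/2$, $\Lambda=K_{\max}t_1$ and $\gamma=1/(2t_1)$. The resulting finite class has $T_K=t_K$ exactly, for every $K\le K_{\max}$.

## Conclusion and Future Work

For finite classes of episodic environments, the speedup curves of concurrent RL are the admissible functions, up to the tolerances in Theorems 1 and 2. The logarithm of the class size limits how far a curve can depart from linear speedup, and every departure within that limit occurs.

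Three questions remain. First, the actions in Theorem 2 are strings whose length is polynomial in $K_{\max}$, $f(1)$ and $1/\gamma$, and classes with much shorter actions may obey further laws. Second, Theorem 1 concerns finding a policy in an episodic problem, and we have not proved an analogue for regret or for learning without resets. Third, our algorithms maintain weights over the whole class, so the curves of computationally efficient learners may be different.

## Appendix

For distributions $p,p'$ let $h(p,p')=1-\sum_o\sqrt{p(o)p'(o)}\in[0,1]$. If $Y\ge0$ is fixed, $o\sim p$ and $Y'=Y\sqrt{p'(o)/p(o)}$, then $\mathbb EY'^2\le Y^2$. Consequently

$$\mathbb EY'=Y\big(1-h(p,p')\big),\qquad\mathbb E(Y'-1)^2\le(Y-1)^2+2Yh(p,p').\tag{5}$$

We also use $\mathrm{TV}(P,Q)=\mathbb E_P(1-Z^2)_+$, where $Z^2$ is the likelihood ratio of $Q$ to $P$, and the inequality $(1-Z^2)_+\le2|1-Z|$. The law of the learner's seed cancels from every likelihood ratio.

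### Proof of Lemma 1

*Progress in a batch.* Fix the weights $\mu$ at the start of a batch, and let $\mu'$ be the updated weights. For one real episode of the batch, let $1-\kappa_M$ be the expected square root of its likelihood ratio under $M$ and $M^*$. Put

$$g=\sum_M\mu(M)\min\{1,n\kappa_M\}.$$

By Jensen's inequality and the independence of the $n$ episodes,

$$\mathbb E\ln\frac{\mu(M^*)}{\mu'(M^*)}\le\ln\sum_M\mu(M)(1-\kappa_M)^n\le-\frac g2.$$

The weight of $M^*$ starts at $1/N$ and never exceeds 1. The average of $\mathbb Eg$ over the batches is therefore at most $2(\ln N)/R$. By convexity of TV and concavity of the square root, it suffices to prove

$$\sum_M\mu(M)\,\mathrm{TV}(P_M,P_{M^*})\le3\sqrt{864\,g}.\tag{6}$$

*Stopping times.* Work under $P=P_{M^*}$. Let $i(t)$ be the episode containing observation $t$. Let $h_{M,t}$ be the value of $h$ on the predictions of $M^*$ and $M$ for that observation.

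Let $Y_{M,i}(t)$ be the square root of the likelihood ratio of $M$ to $M^*$ on the observations of episode $i$ up to time $t$. Put $Z_M=\prod_iY_{M,i}$ and

$$\Phi_M=(Z_M-1)^2+\sum_i(Y_{M,i}-1)^2.$$

Say that $M$ *departs* at the first time when $\Phi_M>1/4$. Before then, $Z_M$ and every $Y_{M,i}$ lie in $[1/2,3/2]$. Let $\tau$ be the first time by which models of total weight more than $1/2$ have departed. Let $\sigma_M$ be the minimum of $\tau$, $m$ and the departure time of $M$.

*Comparison with the rehearsals.* Let $Q_i$ be the law of the transcript when episode $i$ is real and the others are simulated in $\hat M\sim\mu$. On prefixes of length $t-1$ that are possible under $P$, the likelihood ratio of $Q_i$ to $P$ is

$$\sum_{\hat M}\mu(\hat M)\prod_{j\ne i}Y_{\hat M,j}(t-1)^2.$$

For a model that has not departed, the product equals $(Z_{\hat M}/Y_{\hat M,i})^2\ge1/9$. The ratio is therefore at least $1/18$ when $t\le\tau$. Telescoping the first identity of (5) under each $Q_i$ gives

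$$n\kappa_M=\sum_{t=1}^m\mathbb E_{Q_{i(t)}}\big[Y_{M,i(t)}(t-1)\,h_{M,t}\big]\ge\frac1{36}\,\mathbb E_P\sum_{t\le\sigma_M}h_{M,t}.$$

At time $t$, only $Z_M$ and $Y_{M,i(t)}$ change. By (5), the conditional expected increase of $\Phi_M$ is at most $6h_{M,t}$ when $t\le\sigma_M$. Hence $\mathbb E_P\Phi_M(\sigma_M)\le216\,n\kappa_M$.

*Conclusion.* Put $\xi_M=\min\{1,4\Phi_M(\sigma_M)\}$ and $w=\sum_M\mu(M)\mathbb E_P\xi_M$. Then $w\le\min\{1,864g\}$.

If $\tau\le m$, models of total weight more than $1/2$ have $\xi_M=1$. Thus $P(\tau\le m)\le2w$. If $\tau>m$, then for each $M$ either $\xi_M=1$ or $\sigma_M=m$. In both cases $(1-Z_M(m)^2)_+\le\sqrt{\xi_M}$. The left side of (6) is therefore at most $2w+\sqrt w\le3\sqrt w$. □

### Proof of Lemma 2

Fix the weights $\mu$ at the start of a trial. Step 4 ensures that $\mu(M^*)>0$. Let $Q$ be the joint law of $U$ and the trial's transcript. Let $P$ be the joint law when $U$ is drawn in the same way but every observation comes from $M^*$. Under $P$, the transcript has law $P_{M^*}$ and is independent of $U$.

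Let $h_t$ be the value of $h$ on the prediction of $M^*$ and the $\nu_{t-1}$-mixture prediction for observation $t$. Real and invented observations update $\nu$ in the same way, so $h_t$ depends on the preceding transcript and not on $U$. Let $\tau$ be the first $t$ with $h_1+\dots+h_t\ge b$. Put $\tau'=\min\{\tau,m\}$ and $p=P(\tau\le m)$.

*The trial is accurate until $\tau'$.* Let $Z_t^2$ be the likelihood ratio of $Q$ to $P$ up to time $t$. It changes only at observations of agents in $U$. Let $\sigma$ be the minimum of $\tau'$ and the first time when $Z_t\ge2$. By (5) and the independence of $U$,

$$\mathbb E_P(Z_\sigma-1)^2\le4\,\mathbb E_P\sum_{t\le\tau'}h_t\,\mathbf 1\{\text{observation }t\text{ belongs to }U\}\le4\alpha(b+1)\le8\alpha b.$$

Whether or not $\sigma=\tau'$, we have $(1-Z_{\tau'}^2)_+\le2|Z_\sigma-1|$. So $P$ and $Q$, stopped at $\tau'$, are within $\zeta=6\sqrt{\alpha b}$ in TV. The full laws are therefore within $p+\zeta$.

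*Reaching $\tau$ brings progress.* By (5),

$$e^{h_1+\dots+h_t}\sqrt{\mu(M^*)/\nu_t(M^*)}$$

is a nonnegative $P$-supermartingale starting at 1. Hence the event

$$\{\tau\le m\ \text{ and }\ \nu_\tau(M^*)\ge e^b\mu(M^*)\}$$

has $P$-probability at least $p-e^{-b/2}$. It is determined by time $\tau'$, so its $Q$-probability is at least $p-e^{-b/2}-\zeta$.

The change in $\ln\mu(M^*)$ at step 4 is always at least $-\ln2$. On the event above it is at least $b-\ln(2m)\ge b/2-\ln2$. The total change over $R$ trials is at most $\ln N$. The average of $\mathbb Ep$ over the trials is therefore at most

$$\zeta+e^{-b/2}+\frac2b\Big(\frac{\ln N}R+\ln2\Big)\le\zeta+\frac{4+2(\ln N)/R}b.$$

Adding $\zeta$ and using convexity of TV proves the lemma. □

### Proof of Lemma 3

Call a trail table *regular* if every string of length less than $D$ has at most $2\rho B$ blocked one-symbol extensions. All ladder tables count as regular. Since $\rho\ge1/W$ and $D\le2W$, Hoeffding's inequality shows that a random table is irregular with probability at most

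$$B^{2W}e^{-2B\rho^2}\le e^{22W^2-2000W^2}.$$

The set $\Theta$ will contain only regular tables.

*Part (b).* Every agent requests $d=\min\{K-k,k\}$. When a ticket appears, $k+d\le K$ agents ask about its $k+d$ locations, and the holder supplies the password. If $p_d=1$, this happens in the first round. Otherwise the probability of no ticket in $t$ rounds is at most $e^{-tKp_d}$. The claim follows from $Kd\ge k(K-k)$.

*Part (c).* Probe $(j-1,c_{j-1})$ in round $j$.

*Part (d).* Starting from the empty string, all agents probe the current string. They extend it whenever one of them reports an unblocked extension. Each agent does so with probability $s\ge q(1-2\rho)\ge q/2$.

The expected number of failed rounds per extension is $(1-s)^K/(1-(1-s)^K)$. If $q=1$, this is at most $4\rho$. Otherwise it is at most $1/(Ks)\le2k/(GK)$. Multiplying by $D\le2F$ gives the claim.

*Part (a) for a random table.* Fix a $k$-agent learner and run it for $F$ rounds, which is $W$ episodes. Consider a *muted* version of the puzzle, in which:

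- every candidate is reported invalid and every password guess is rejected;
- questions about pairs not yet issued as tickets are unanswered;
- ladder probes $(j,c)$ made in rounds $t\le j$ are unanswered.

In the muted run, call any of the following events an *accident*.

1. *The table is irregular.* This was bounded above.

2. *Two tickets have the same $x$.* This has probability at most $W^2/B$.

3. *A question gives the correct tag of a pair not yet issued.* That tag is independent of the learner's view, so this has probability at most $W/B$.

4. *A holder guesses the password of a ticket whose $x$ has been issued only once so far.* The learner chooses at most $k$ locations, independently of the password and of where its bits are stored. Each bit is missed with probability at least $d/(k+d)\ge d/(2k)$, independently of the others, and missed bits remain uniform. A guess thus succeeds with probability at most $(1-d/(4k))^{rk/d}\le e^{-r/4}$. The total is at most $We^{-r/4}\le1/100$.

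5. *A candidate equals the master key, or a ladder probe $(j,c)$ in a round $t\le j$ has $c=c_j$.* The view before round $t$ is independent of $c_t,\dots,c_F$. This event therefore has probability at most $2W/B$.

6. *A candidate is an open string.*

To bound the last event, call $vy$ *inspected* when a probe of $v$ returns $y$. The probes of a round are fixed before its symbols $y$ are drawn. So, except with probability $W^2/B$, no string is a prefix of a probe made in the round of its inspection or earlier.

In that case the inspected prefixes of any string, listed by length, were inspected in strictly increasing rounds. There are at most $F$ of them. Given the muted transcript, the marks of uninspected strings remain independent. Each candidate is then open with probability at most $(1-\rho)^{D-F}\le e^{-r}$. The last event thus has probability at most $W^2/B+We^{-r}$.

Altogether, an accident has probability less than $1/20$. If there is no accident, the true and muted runs with the same coins coincide, and no candidate is valid.

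*Part (a) for a small set of tables.* Let $\omega$ collect the learner's seed and the environment's fresh coins. It is independent of the table. For fixed $\omega$, the muted run is a decision tree that reads only three kinds of entries: the ladder, if there is one; the marks of inspected strings; and the records of issued tickets. Its leaves partition the tables into *cells*.

Each newly read entry is independent of everything read before. So the mean of $-\ln\Pr(\text{cell})$, over $\omega$ and the table, equals the expected total entropy of the entries read. The ladder contributes at most $G\ln B$. The trail contributes at most

$$Wq\rho\ln(e/\rho)\le(Gr/\beta)\ln(eF).$$

The tickets contribute at most

$$W\max_d\,p_d\big(\ln B+r\lceil k/d\rceil\ln(4k)\big)\le G\big(\ln B+2r\ln(4k)\big).$$

Let $E=O(Gr^2/\beta)$ be the sum of these three bounds.

For fixed $\omega$, call the accident-free part of a cell a *safe set*. Call it *heavy* if its probability is at least $e^{-20E}/20$. By Markov's inequality, cells of probability below $e^{-20E}$ have total mass at most $1/20$ on average over $\omega$. In any other cell, a safe set that is not heavy has less than $1/20$ of the cell's mass. Together with the accident bound, this shows that the heavy safe sets have total mass at least $17/20$ on average over $\omega$.

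A safe set is determined by the actions and observations of the muted run, together with the entries read. These can be written with a number of bits polynomial in $W$ and $r$. All safe sets of all learners therefore lie in one finite family $\mathcal X$ with $\ln\ln(2|\mathcal X|)=O(r)$.

Draw $N_0=\lceil640e^{20E}\ln(2|\mathcal X|)\rceil$ independent tables. By the Chernoff bound, the fraction of them in a given heavy set is below $3/4$ of its probability with chance at most $1/(2|\mathcal X|)$. Hence there is a sample for which this happens for no heavy set in $\mathcal X$. Fix such a sample, and let $\Theta$ consist of its regular tables. Then $\ln|\Theta|\le\ln N_0=O(Gr^2/\beta)$.

For fixed $\omega$ the safe sets are disjoint. So for every learner, a uniform table from the sample produces no accident with probability at least $\frac34\cdot\frac{17}{20}>\frac35$. Some table in the sample attains this probability. It is regular, since irregularity is an accident, and so it lies in $\Theta$. □
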